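\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\def\one{\mathbf 1}
\def\pl{\underline p}
\DeclareMathOperator{\spr}{sp}

\title{Almost Sure Stabilization of Positive Markov Jump Systems: Computability of the Optimal Growth Rate and the Sharp Rate of Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest growth rate that feedback can guarantee with probability one in a linear system with nonnegative matrices, finitely many controls, and an observed finite-state Markov parameter. Certainty equivalence fails for this criterion. We prove that for rational data the optimal rate is computable to any accuracy, from any nonnegative initial state and with no further assumption on the matrices or the chain. When the parameter values communicate and no matrix has a zero row, we show that $N$ value iterations determine the rate with error $O(1/\log N)$, in every dimension. A three-dimensional example shows that this order is exact.
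\end{abstract}

\section{Introduction}\label{sec:intro}

Dynamic programming (DP) is remarkably effective for positive systems with linear cost. In the semilinear framework of Li and Bertsekas \cite{LB25}, which extends work of Rantzer \cite{Ran22}, value iteration (VI) preserves linear cost functions, and problems with random or Markov jump parameters reduce to deterministic ones by taking expected values. This certainty equivalence rests on two features of the model. The criterion is an expected linear cost, and one policy is best for all components of the state at once. The second feature excludes general switched systems, as is pointed out in \cite[Example~2.2]{LB25}. The first has a price too, since the mean of a product of random matrices may say little about the trajectory that is actually observed.

\begin{example}[Failure of Certainty Equivalence]
A positive scalar state is multiplied by $3/2$ under one control. Under another it is multiplied by $4$ or by $1/16$, with equal probabilities. The second multiplier has mean $65/32>3/2$, so the certainty equivalent controller uses the first control, and the state diverges. Under the second control, $x_k^{1/k}\to1/2$ with probability one.
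\end{example}

This paper treats the sample path criterion, for arbitrary switching among finitely many nonnegative matrices driven by an observed finite-state Markov parameter. The quantity of interest is the smallest exponential growth rate $\lambda^*$ that a policy can guarantee almost surely, i.e., the optimal Lyapunov exponent. Finite horizon problems give upper bounds on $\lambda^*$. Lower bounds are much harder to obtain. The ratios of the state components can be arbitrarily large, a component that is negligible now may dominate much later, and no contraction property is available. We prove the following.
\begin{itemize}
\item[(a)] If the parameter values communicate and no matrix has a zero row, the $N$-stage problem determines $\lambda^*$ with error $O(1/\log N)$ (Prop.~\ref{prop:rate}). The order of the error does not depend on the dimension.
\item[(b)] There is a fixed system of this kind, with three state components, two controls, and a fair coin as its parameter, whose error is of exact order $1/\log N$ (Prop.~\ref{prop:sharp}).
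\item[(c)] Without the two assumptions in (a), and for every nonnegative initial state, $\lambda^*$ and a nearly optimal finite-memory policy can be computed to any accuracy from rational data (Prop.~\ref{prop:general}). Thus almost sure exponential stabilizability can be decided whenever $\lambda^*\ne0$. The exception is unavoidable, since the test $\lambda^*<0$ is undecidable in general.
\end{itemize}

Almost sure stability of jump linear systems has been studied through moments and sufficient conditions; see \cite{FLF94}, and \cite{BCD14} for positive systems. Tsitsiklis and Blondel \cite{TB97} showed that for matrices of arbitrary sign no algorithm can approximate the Lyapunov exponent, even without control, so positivity is essential in (c). For uncontrolled nonnegative matrices, convergent methods are known under strict positivity \cite{Pol10} or under conditions on the zero pattern \cite{PJ13}. With control but no randomness, the problem is that of the lower spectral radius. There, Guglielmi and Protasov \cite{GP13} obtain lower bounds from antinorms, Bochi and Morris \cite{BM15} analyze continuity, and Akian, Gaubert, Marchesini, and Morris \cite{AGMM25} approximate a two-player version for positive matrices. The closest result that allows every zero pattern is due to Daviaud, Guillon, and Merlet \cite{DGM17}, who use \cite{CD13} to approximate the max-plus analog of the lower spectral radius. That setting has no random parameter. To our knowledge, neither computability nor a convergence rate was known for the controlled stochastic problem.

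Our main tool is an extension theorem for Bellman's inequality (Prop.~\ref{prop:ext}). It turns a solution that is valid only for bounded ratios of the state components into one that is valid everywhere, with a small loss. The extended function plays the role of the logarithm of an antinorm. It is an average of randomized local constructions, a device that is familiar from Lipschitz extension theory \cite{LN05}.

Section~\ref{sec:form} states the problem and relates it to VI. Section~\ref{sec:rate} derives the convergence rate from the extension theorem and shows that it is sharp. Section~\ref{sec:ext} proves the extension theorem, and Section~\ref{sec:general} treats general systems.

\subsection*{Notation}
Vectors are columns, $x^\nu$ is the $\nu$th component of $x$, and $\one$ is the vector of ones. Inequalities, exponentials, and logarithms are applied componentwise. We write $\|x\|=\max_\nu|x^\nu|$, and use the induced norm for matrices. For $z\in\Re^n$, the largest and smallest components are $\max z$ and $\min z$, their difference is $\spr(z)$, and $Z(z)=\{z^1,\dots,z^n\}$ is the set of values of the components. The indicator of a condition is written $1[\cdot]$.

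\section{Positive Switched Systems with Markov Jump Parameters}\label{sec:form}

The parameter $\theta_k$, called the \emph{mode}, takes values in $\{1,\dots,r\}$. At mode $i$ the control $u$ is chosen from a finite nonempty set $U(i)$, and the next mode is $j$ with probability $p_{ij}(u)$. The state $x_k\in\Re^n_+$ obeys
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\theta_k\theta_{k+1}}(u_k)\,x_k,
\end{equation}
where the $A_{ij}(u)$ are nonnegative matrices. Transitions of probability zero are ignored throughout. A policy chooses $u_k$ as a function of $x_0$ and $\theta_0,\dots,\theta_k$, which includes state feedback. We define
$$\Lambda=\limsup_{k\to\infty}\frac1k\log\|x_k\|,$$
$$\lambda^*(i,x)=\inf\big\{\gamma\mid \text{some policy has }\Lambda\le\gamma\text{ a.s.\ from }\theta_0=i,\ x_0=x\big\}.$$
The system is almost surely exponentially stabilizable from $(i,x)$ if $\lambda^*(i,x)<0$.

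Let $\pl\in(0,1]$ be a lower bound on the positive transition probabilities. Let $C\ge1$ be such that all nonzero matrix entries are at least $e^{-C}$ and all row sums are at most $e^C$. We will use the constants
$$D=n(r+1),\qquad M=rn^n,\qquad \bar\tau=r\pl^{-r}.$$
The next assumption is in force up to the end of Section~\ref{sec:ext}.

\begin{assumption}\label{asm}
\begin{itemize}
\item[(a)] \emph{Communication}: From any mode, any other mode can be reached with positive probability under some policy.
\item[(b)] \emph{No Zero Rows}: Every row of every matrix $A_{ij}(u)$ has a nonzero entry.
\end{itemize}
\end{assumption}

The matrices may be reducible or singular, and they need not have a strictly positive product.

\begin{example}[Semilinear Models]
The column switching systems of \cite{LB25} with finitely many controls and parameters are of the form \eqref{eq:sys}. Consider also the system $x_{k+1}=A^{\theta_{k+1}}x_k+B^{\theta_{k+1}}u_k$ with the constraint $|u_k|\le Hx_k$, assumed to preserve $\Re^n_+$. The extreme controls are $u=SHx$, with $S$ a diagonal matrix of signs, and they define a system of the form \eqref{eq:sys}. These controls suffice for minimizing $E\{\log\one'x_N\}$. Indeed, by induction the costs-to-go are concave, so each minimum over $u$ is attained at an extreme point.
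\end{example}

Let $J_N(i,x)$ be the minimum of $E\{\log\|x_N\|\}$ starting from $(i,x)$. It is produced by the VI algorithm
\begin{equation}\label{eq:vi}
J_0(i,x)=\log\|x\|,\qquad J_{k+1}(i,x)=\min_{u\in U(i)}\sum_jp_{ij}(u)J_k\big(j,A_{ij}(u)x\big).
\end{equation}
Our estimate of the optimal rate is
$$\lambda_N=\frac1N\min_iJ_N(i,\one)\in[-C,C].$$
With it we associate the \emph{$N$-cycle policy}. This policy steers the mode to a minimizing $i$ along shortest paths, which takes expected time at most $\bar\tau$. It then applies for $N$ stages the controls that would be optimal from $(i,\one)$, steers the mode back to $i$, and repeats.

\begin{proposition}\label{prop:basic}
The sequence $\{\lambda_N\}$ has a limit $\lambda^*$, and:
\begin{itemize}
\item[(a)] The $N$-cycle policy has $\Lambda\le\lambda_N+2C\bar\tau/N$ almost surely.
\item[(b)] If $x_0>0$, every policy has $\Lambda\ge\lambda^*$ almost surely.
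\end{itemize}
In particular, $\lambda^*(i,x)=\lambda^*$ for all $i$ and all $x>0$.
\end{proposition}

\begin{proof}
The cycles are independent and identically distributed. If $\tau\le\bar\tau$ is the mean return time, a cycle has mean length $N+\tau$, and the logarithm of the norm of its matrix product has mean at most $N\lambda_N+C\tau$. By the law of large numbers, $\Lambda\le(N\lambda_N+C\tau)/(N+\tau)$, which gives (a).

Now let $x_0>0$ and fix any policy. By Assumption~\ref{asm}(b), $x_k>0$ for all $k$, and $|\Lambda|\le C$. Since $x_k\ge(\min x_k)\one$,
$$E\big\{\log\|x_{k+N}\|\mid\theta_0,\dots,\theta_k\big\}\ge\log\min x_k+N\lambda_N .$$
Fatou's lemma gives $E\{\Lambda\mid\theta_0,\dots,\theta_k\}\ge\limsup_N\lambda_N$. Letting $k\to\infty$ and using martingale convergence, we get $\Lambda\ge\limsup_N\lambda_N$ almost surely. Together with (a), this shows that $\{\lambda_N\}$ converges, and proves (b).
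\end{proof}

\section{The Convergence Rate of Value Iteration}\label{sec:rate}

The preceding proof gives no indication of how large $N$ must be. The next proposition, which is our main result, supplies it.

\begin{proposition}\label{prop:rate}
Under Assumption~\ref{asm}, for all $N\ge2$,
\begin{equation}\label{eq:main}
-\frac{2C\bar\tau}{N}\ \le\ \lambda_N-\lambda^*\ \le\ \frac{200D^6C}{\log N}+\frac{8DM\pl^{-M}C}{\sqrt N}.
\end{equation}
\end{proposition}

\subsection{Reduction to Bellman's Inequality}

We work with $z=\log x$. For a matrix $A$ of the system, let
$$F_A(z)=\log(Ae^z),\qquad \pi_A(z)^\nu=\max\{z^\mu\mid A^{\nu\mu}>0\}.$$
The definition of $C$ gives
\begin{equation}\label{eq:Fpi}
\|F_A(z)-\pi_A(z)\|\le C.
\end{equation}
The map $\pi_A$ only copies components, so $Z(\pi_A(z))\subset Z(z)$. It also commutes with the componentwise application of any nondecreasing function. For real-valued functions $h$ of $(i,z)$, define
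$$(Th)(i,z)=\min_{u\in U(i)}\sum_jp_{ij}(u)\,h\big(j,F_{A_{ij}(u)}(z)\big),$$
and define $\bar T$ in the same way with $\pi$ in place of $F$. Both operators are monotone and concave, and commute with the addition of constants. The functions $V_k(i,z)=J_k(i,e^z)$ satisfy $V_0=\max z$ and $V_{k+1}=TV_k$.

Let $\cal H$ be the set of functions $h$ that are nondecreasing in $z$ and satisfy $h(i,z+s\one)=h(i,z)+s$ for all scalars $s$. Such functions are Lipschitz in $z$ with constant $1$. The set $\cal H$ is convex, contains $V_0$, and is preserved by $T$ and $\bar T$.

\begin{proposition}[Extension of Bellman's Inequality]\label{prop:ext}
Let $w\ge2$, and put
$$\rho=4CM\pl^{-M},\qquad R=2D\rho\,e^{2Dw}.$$
Suppose that $h\in\cal H$ and $\gamma\ge-3C$ satisfy $(Th)(i,z)\ge h(i,z)+\gamma$ whenever $\spr(z)\le R$. Then there is a real-valued function $H$ such that $H-V_0$ is bounded above and
$$(TH)(i,z)\ge H(i,z)+\gamma-\frac{50D^5C}{w},\qquad\text{for all }(i,z).$$
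\end{proposition}

We prove this in Section~\ref{sec:ext}, and first use it to obtain the rate.

\begin{proof}[Proof of Prop.~\ref{prop:rate}]
The left inequality follows from Prop.~\ref{prop:basic}. For the right one, set $w=(\log N)/(4D)$, so that $R/N$ is the last term of Eq.~\eqref{eq:main}. Since $\lambda_N-\lambda^*\le2C$, we may assume that $w\ge2$ and $R/N\le2C$.

Let $h=\frac1N\sum_{k=0}^{N-1}V_k$. By the concavity of $T$ and the inequality $V_N(i,z)\ge V_N(i,0)+\min z$,
$$Th\ge\frac1N\sum_{k=1}^NV_k=h+\frac{V_N-V_0}N\ge h+\lambda_N-\frac{\spr(z)}N .$$
So Prop.~\ref{prop:ext} applies with $\gamma=\lambda_N-R/N$. Write $\gamma'=\gamma-50D^5C/w$, and let $b$ be an upper bound on $H-V_0$. Then $V_k=T^kV_0\ge T^kH-b\ge H+k\gamma'-b$ for all $k$. Setting $z=0$, dividing by $k$, and letting $k\to\infty$, we obtain $\lambda^*\ge\gamma'$, as required.
\end{proof}

\subsection{Sharpness of the Rate}

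The next system is modeled on the St.~Petersburg game. It has $n=3$, two modes called heads and tails, and $p_{ij}(u)=1/2$. Its two controls, \emph{run} and \emph{toss}, map $x$ to
\begin{equation}\label{eq:ex}
\begin{array}{ll}
(x^1,\ 2x^2,\ x^3/4)&\text{for a run},\\
(x^1+x^2,\ x^3,\ x^1+x^2)&\text{for a toss, if the next mode is heads},\\
(x^1+x^2)\one&\text{for a toss, if the next mode is tails}.
\end{array}
\end{equation}
Assumption~\ref{asm} holds. After heads, the controller can run twice as long as before at almost no cost. Runs of doubling lengths are reached with halving probabilities, so every time scale contributes equally.

\begin{proposition}\label{prop:sharp}
For the system \eqref{eq:ex}, $\lambda^*=0$ and
$$\lambda_N\ge(\log2)\Big(\frac1{2\log_2N+6}-\frac1N\Big),\qquad N\ge2.$$
\end{proposition}

\begin{proof}
Start at $x_0=\one$, and divide time into epochs, each ending with a toss that gives tails. An epoch starts at a multiple of $\one$ and consists of rounds. Round $l$ is made of $t_l$ runs and one toss, and it increases $\log_2x^1$ by an amount $c_l$, which we call its cost. Since $x^3=x^1$ at the start of each round,
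\begin{equation}\label{eq:rounds}
c_1=\log_2(1+2^{t_1}),\qquad c_{l+1}=\log_2\big(1+2^{\,t_{l+1}-2t_l-c_l}\big).
\end{equation}
Round $l$ is reached with probability $2^{1-l}$.

We first show that $\lambda^*=0$. The component $x^1$ never decreases, so $\lambda^*\ge0$. Fix an integer $L$, and use $t_l=2^{l-1}$ for $l\le L$ and $t_l=0$ for $l>L$. Then $c_1\le2$, $c_l\le1$ for $l\ge2$, and $\|x_k\|\le2x^1_k$. An epoch has mean cost at most $3$ and mean length at least $L$. Hence $\Lambda\le3/L$ almost surely, and Prop.~\ref{prop:basic}(b) gives $\lambda^*\le3/L$ for every $L$.

Next, take an optimal $N$-stage policy. The functions $J_k$ do not depend on the mode, so we may assume that $u_k$ depends only on $k$ and $x_k$. Append one toss at stage $N$, which ends the last epoch, and note that $x^1_{N+1}\le2\|x_N\|$. Given the time and state at which an epoch begins, its possible rounds form a finite deterministic list. Its mean cost is $S=\sum_l2^{1-l}c_l\ge1$. By Eq.~\eqref{eq:rounds}, $t_1\le c_1$ and $t_{l+1}\le2t_l+c_l+c_{l+1}$. Summing these inequalities with weights $2^{-l}$ gives $2^{1-l}t_l\le3S/2$ for all $l$. Also $t_l\le N$. Thus the mean length of the epoch is
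$$\sum_l2^{1-l}(t_l+1)\le\tfrac32S\lceil\log_2N\rceil+4\le S(2\log_2N+6).$$
Adding over the epochs, we obtain
$$N+1\le(2\log_2N+6)\,E\{\log_2x^1_{N+1}\}\le(2\log_2N+6)\Big(1+\frac{N\lambda_N}{\log2}\Big),$$
which implies the stated bound.
\end{proof}

\section{Extending Bellman's Inequality to All States}\label{sec:ext}

This section proves Prop.~\ref{prop:ext}, and uses its notation. We also write $Q=e^w$, so that $Q\ge4$ and $Q\ge w^2\ge2w$.

The plan is to shrink the long gaps between the components of $z$ at random, until the vector lies in the region where $h$ satisfies the inequality. The length that has been removed is restored by a large multiple of a second function $\bar h$. Since this multiple is unbounded, $\bar h$ must satisfy its inequality with no error at all. The next proposition, proved in Appendix~\ref{app:env}, provides such a function.

\begin{proposition}\label{prop:env}
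There is $\bar h\in\cal H$ such that $\bar T\bar h\ge\bar h$ everywhere, $\bar h(i,0)$ does not depend on $i$, and $0\le h(i,z)-\bar h(i,z)\le\rho$ whenever $\spr(z)\le R$.
\end{proposition}

After subtracting a common constant from $h$ and $\bar h$, we have $\bar h(i,0)=0$. We put $h_t=h$ for $0\le t<1$, and $h_t=\bar h$ for $t\ge1$.

\subsection{Random Compression of Gaps}

Let $Y$ be a nonempty set of at most $D$ real numbers. Its \emph{gaps} are the intervals between consecutive points. We rank them by length, $g_1\ge g_2\ge\cdots$, and we index quantities either by a gap or by its rank. Let $\tau_1,\dots,\tau_{D-1}$ be independent and uniform on $[0,w]$, and set
$$\beta_k=\rho\,e^{2(D-k)w-\tau_k}.$$
Then $\rho Q\le\beta_k\le\rho e^{2Dw}$ and $\beta_{k+1}\le\beta_k/Q$. The gap of rank $k$ is given a \emph{shrinking factor} $\sigma_k$ and a \emph{compressed length} $q_k$:
\begin{equation}\label{eq:sigma}
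\sigma_k=\max\Big\{1,\ \min_{l\le k}\frac{g_l}{\beta_l}\Big\},\qquad q_k=\frac{g_k}{\sigma_k}.
\end{equation}
The factors are nonincreasing in $k$, and have three further properties:
\begin{itemize}
\item[(P1)] $q_k\le\beta_1$.
\item[(P2)] If $\sigma_k>1$, then $g_k>q_k\ge\beta_k\ge\rho Q$.
\item[(P3)] If $\sigma_l<\sigma_k$, then $q_l\le q_k/Q$ and $g_l<g_k/Q$.
\end{itemize}
For (P1), note that $\sigma_k\ge g_l/\beta_l\ge g_k/\beta_1$ for some $l\le k$. For (P2), note that $\sigma_k\le g_k/\beta_k$. In (P3), the minimum that defines $\sigma_l$ is attained at a rank $m$ with $k<m\le l$. Hence $q_l\le\beta_m\le\beta_k/Q\le q_k/Q$, and the bound on $g_l=\sigma_lq_l$ follows. By (P3), gaps whose lengths are within a factor $Q$ of each other have the same shrinking factor. In particular, ties in the ranking do not matter.

Each gap $K$ also receives a \emph{multiplier} $\xi_K$, uniform on $[1,1+1/w]$ and independent of everything else. For $t\ge0$, define the nondecreasing function $\zeta_t$ on $Y$ by
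$$\zeta_t(y)=-\sum_{K\text{ above }y}\xi_Kq_K\,1[t<\sigma_K].$$
We have $\zeta_t=\zeta_0$ for $t<1$, and $\zeta_t=0$ for large $t$. For vectors $z$ with $Z(z)\subset Y$, we apply $\zeta_t$ componentwise and define
\begin{equation}\label{eq:Phi}
\Phi_Y(i,z)=\max Y+\int_0^\infty h_t(i,\zeta_tz)\,dt.
\end{equation}
By (P1), $\spr(\zeta_tz)\le R$. A gap $K$ appears in $\zeta_t$ with total weight
\begin{equation}\label{eq:weight}
\int_0^\infty\xi_Kq_K\,1[t<\sigma_K]\,dt=\xi_Kg_K\le\tfrac32g_K.
\end{equation}
Formula \eqref{eq:Phi} makes sense for arbitrary factors $\sigma_K\ge1$. Since each $h_t$ is $1$-Lipschitz, Eq.~\eqref{eq:weight} shows that changing the factor of one gap $K$ changes $\Phi_Y$ by at most $3g_K$.

\subsection{Dependence on the Reference Set}

The key fact is that $E\{\Phi_Y(i,z)\}$ depends only weakly on the points of $Y$ that $z$ does not use. We measure this dependence with
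$$\Gamma(Y)=\sum_kk\,g_k=\sum_{k\le l}\min\{g_k,g_l\}.$$

\begin{proposition}\label{prop:remove}
Let $Y'=Y\setminus\{y\}$ for some $y\in Y$, let $Z(z)\subset Y'$, and let $\delta$ be the distance from $y$ to $Y'$. Then
\begin{equation}\label{eq:Gamma}
\delta\le\Gamma(Y)-\Gamma(Y')\le D^2\delta,
\end{equation}
\begin{equation}\label{eq:remove}
\big|E\{\Phi_Y(i,z)\}-E\{\Phi_{Y'}(i,z)\}\big|\le\kappa\delta,\qquad\text{where }\kappa=\frac{20D^2}{w}.
\end{equation}
\end{proposition}

\begin{proof}
We begin by comparing the gaps of the two sets. We then prove Eq.~\eqref{eq:remove} in two steps, first matching the shrinking factors and then accounting for the removed gap.

Let $J$ be a gap of $Y$ of length $\delta$ adjacent to $y$. If $y$ is an endpoint of $Y$, then $J$ disappears. Otherwise $J$ merges with the other adjacent gap $I$, of length $g_I\ge\delta$. In both cases each gap $K\ne J$ of $Y$ corresponds to one gap $K'$ of $Y'$, where $I'$ is the merged gap. Let $g'_k$ be the ranked lengths for $Y'$, padded with a zero. Sorting preserves componentwise inequalities, so
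\begin{equation}\label{eq:sorted}
g'_k/2\le g_k,\qquad|g_k-g'_k|\le\delta.
\end{equation}
This gives the upper bound in Eq.~\eqref{eq:Gamma}. For the lower bound, use the second expression for $\Gamma$. If $y$ is an endpoint, the term of the pair $(J,J)$ is lost. Otherwise the term of the pair $(I,J)$ is lost, the sum of the diagonal terms is unchanged, and $\min\{g_I+\delta,g\}\le\min\{g_I,g\}+\min\{\delta,g\}$ for every other length $g$.

\emph{Step 1: Matching the factors.} Let $\Psi$ be given by Eq.~\eqref{eq:Phi} for the set $Y'$, except that each gap $K'$ uses the factor and the multiplier that $K$ has in $Y$. We compare $\Psi$ with $\Phi_{Y'}$, using the same multipliers in both.

For each $k$ with $g'_k>0$, the variables $\log(g_k/\beta_k)$ and $\log(g'_k/\beta'_k)$ for the two sets are uniform on intervals of length $w$. We couple them, independently over $k$, so that they differ with probability at most $|\log(g_k/g'_k)|/w$. Let $G=g'_k$ for the first rank $k$ at which they differ, and $G=0$ if there is none. Equation~\eqref{eq:sorted} implies $g'_k|\log(g_k/g'_k)|\le2\delta$, so
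$$E\{G\}\le2D\delta/w.$$
Consider a gap $K'$ of rank $k$ in $Y'$ with $g'_k>\max\{G,4\delta/Q\}$. The coupled variables agree up to rank $k$, so by Eq.~\eqref{eq:sigma} the factor of $K'$ equals the factor of rank $k$ in $Y$. The lengths $g_k$ and $g_K$ both lie in $[g'_k/2,\,g'_k+\delta]$, and the ratio of these endpoints is at most $2+Q/2\le Q$. By (P3), the factor of $K'$ therefore equals that of $K$. So $\Psi$ and $\Phi_{Y'}$ use different factors only on gaps of length at most $G+4\delta/Q$, and
\begin{equation}\label{eq:step1}
E\{|\Psi-\Phi_{Y'}|\}\le3D\Big(\frac{2D\delta}w+\frac{4\delta}Q\Big)\le\frac{12D^2\delta}w.
\end{equation}

\emph{Step 2: The removed gap.} We now compare $\Phi_Y$ with $\Psi$. If $y=\min Y$, they are equal. If $y=\max Y$, the vectors $\zeta_tz$ in the two formulas differ by $\xi_Jq_J1[t<\sigma_J]\one$. Since $h_t\in\cal H$, Eq.~\eqref{eq:weight} gives $|\Phi_Y-\Psi|=|\delta-\xi_J\delta|\le\delta/w$.

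Suppose that $y$ is interior, and note that $\sigma_J\le\sigma_I$. Condition on all the random variables except $\xi_I$, and write $q=q_I$. No component of $z$ equals $y$, so the gaps $I$ and $J$ enter only through their combined length. Let $f_t(s)$ be the integrand of Eq.~\eqref{eq:Phi} when this length is $s$ and the other gaps are as in $\zeta_t$. Each $f_t$ is $1$-Lipschitz. The integrands of $\Phi_Y$ and $\Psi$ agree for $t\ge\sigma_I$, and for $t<\sigma_I$ they are
$$f_t\Big(\xi_Iq+\xi_J\frac\delta{\sigma_J}1[t<\sigma_J]\Big)\qquad\text{and}\qquad f_t\Big(\xi_Iq+\xi_I\frac\delta{\sigma_I}\Big),$$
respectively. We replace the multipliers of the two terms that involve $\delta$ by $1$, at a total cost of at most $2\delta/w$. If $\sigma_J=\sigma_I$, the integrands now coincide.

Assume that $\sigma_J<\sigma_I$, and let $\varphi_t(s)=E\{f_t(\xi_Iq+s)\}$, with the expectation over $\xi_I$. The remaining difference has expected value
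\begin{equation}\label{eq:two}
\int_0^{\sigma_J}\Big[\varphi_t\Big(\frac\delta{\sigma_J}\Big)-\varphi_t(0)\Big]dt-\int_0^{\sigma_I}\Big[\varphi_t\Big(\frac\delta{\sigma_I}\Big)-\varphi_t(0)\Big]dt.
\end{equation}
Since $\xi_I$ is uniform, $\varphi_t$ is differentiable, with
$$\dot\varphi_t(s)=\frac wq\Big[f_t\Big(q+\frac qw+s\Big)-f_t(q+s)\Big].$$
By (P2) and (P3), we have $\rho\le q/Q$ and $\delta/\sigma_I\le\delta/\sigma_J\le q/Q$. For $t<\sigma_I$, any gap $K$ that is absent from $\zeta_t$ has $\sigma_K<\sigma_I$, hence $q_K\le q/Q$. For $0\le s\le2q$, the vectors that define $f_t(s)$ have spread at most $R$, so Prop.~\ref{prop:env} gives
$$|f_t(s)-f_0(s)|\le\rho+\tfrac32D\,\frac qQ\le2D\,\frac qQ .$$
It follows that for $t<\sigma_I$ and $0\le s\le q/Q$,
$$|\dot\varphi_t(s)-\dot\varphi_0(0)|\le(4D+2)\frac wQ\le\frac{5D}w.$$
Thus both integrals in Eq.~\eqref{eq:two} are within $5D\delta/w$ of the same number $\delta\dot\varphi_0(0)$. In all cases,
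$$\big|E\{\Phi_Y-\Psi\}\big|\le(10D+2)\delta/w\le6D^2\delta/w.$$
Adding Eq.~\eqref{eq:step1} proves Eq.~\eqref{eq:remove}.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Prop.~\ref{prop:ext}]
Define
$$H(i,z)=E\{\Phi_{Z(z)}(i,z)\}-\kappa\,\Gamma\big(Z(z)\big).$$
Since $\zeta_t\le0$, $\bar h(i,0)=0$, and $\Gamma\ge0$, we have $H(i,z)\le\max z+h(i,0)$. So $H-V_0$ is bounded above.

Fix $i$, $z$, and $u\in U(i)$. Abbreviate $p_j=p_{ij}(u)$, and let $F_j$ and $\pi_j$ be the maps of $A_{ij}(u)$. We will use the single reference set
$$Y=Z(z)\cup\bigcup_jZ\big(F_j(z)\big),$$
which has at most $D$ points. We first verify the inequality for $\Phi_Y$, for each value of the random variables, and then pass to $H$.

By Eq.~\eqref{eq:Fpi}, the gaps of $Y$ between $\pi_j(z)^\nu$ and $F_j(z)^\nu$ have length at most $C$. By (P2), their shrinking factor is $1$. Hence for $t\ge1$ we have $\zeta_tF_j(z)=\zeta_t\pi_j(z)=\pi_j(\zeta_tz)$, and $\bar T\bar h\ge\bar h$ yields
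\begin{equation}\label{eq:big}
\sum_jp_j\,\bar h\big(j,\zeta_tF_j(z)\big)\ge\bar h(i,\zeta_tz),\qquad t\ge1.
\end{equation}
For $t<1$, fix $j$ and $\nu$, and write $A=A_{ij}(u)$, $y=\pi_j(z)^\nu$, and
$$b=F_j(z)^\nu-y=\log\sum_\mu A^{\nu\mu}e^{-(y-z^\mu)}\in[-C,C].$$
The gaps between $y$ and $y+b$ are changed only by their multipliers, so $\zeta_0(y+b)\ge\zeta_0(y)+b-C/w$. By (P2), $\zeta_0(y)-\zeta_0(z^\mu)\ge\min\{y-z^\mu,\rho Q\}$ whenever $A^{\nu\mu}>0$. Therefore
$$F_j(\zeta_0z)^\nu-\zeta_0(y)\le\log\big(e^b+e^{C-\rho Q}\big)\le b+e^{2C-\rho Q}\le b+\frac Cw.$$
These two bounds show that $\zeta_0F_j(z)\ge F_j(\zeta_0z)-(2C/w)\one$. Since $h\in\cal H$ and $\spr(\zeta_0z)\le R$, the hypothesis on $h$ gives
\begin{equation}\label{eq:small}
\sum_jp_j\,h\big(j,\zeta_0F_j(z)\big)\ge h(i,\zeta_0z)+\gamma-\frac{2C}w.
\end{equation}
Integrating Eqs.~\eqref{eq:big} and \eqref{eq:small} over $t$, we obtain
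\begin{equation}\label{eq:frozen}
\sum_jp_j\,\Phi_Y\big(j,F_j(z)\big)\ge\Phi_Y(i,z)+\gamma-\frac{2C}w.
\end{equation}

Now let $v$ be any vector with $Z(v)\subset Y$. Removing the points of $Y\setminus Z(v)$ one at a time and applying Prop.~\ref{prop:remove}, we have, for every mode $j$,
$$\big|E\{\Phi_Y(j,v)\}-E\{\Phi_{Z(v)}(j,v)\}\big|\le\kappa\big[\Gamma(Y)-\Gamma(Z(v))\big].$$
For $v=F_j(z)$, this gives
$$H\big(j,F_j(z)\big)\ge E\big\{\Phi_Y\big(j,F_j(z)\big)\big\}-\kappa\Gamma(Y).$$
For $v=z$, it gives
$$E\{\Phi_Y(i,z)\}-\kappa\Gamma(Y)\ge H(i,z)-2\kappa\big[\Gamma(Y)-\Gamma(Z(z))\big].$$
Every point of $Y$ is within $C$ of $Z(z)$, so the last bracket is at most $D^3C$ by Eq.~\eqref{eq:Gamma}. Combining these inequalities with Eq.~\eqref{eq:frozen},
$$\sum_jp_j\,H\big(j,F_j(z)\big)\ge H(i,z)+\gamma-\frac{(2+40D^5)C}w.$$
Since $u$ was arbitrary, the proof is complete.
\end{proof}

\section{Extension to General Systems and Computation}\label{sec:general}

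We now drop Assumption~\ref{asm}. The support of $x_{k+1}$ is determined by the support of $x_k$ and the transition $(\theta_k,u_k,\theta_{k+1})$. The pairs (mode, support) thus form a finite controlled Markov chain, and we decompose it into maximal end components (see Appendix~\ref{app:mec}).

The empty support is absorbing, so in an end component $\cal E$ either all supports are empty or none is. In the first case we put $\lambda({\cal E})=-\infty$. In the second case we form a system whose modes are the pairs in $\cal E$, and whose controls are those of $\cal E$. Its matrix for a transition from $(i,S)$ to $(j,S')$ under $u$ is obtained from $A_{ij}(u)$ in two steps. We set to zero the columns outside $S$, after which the nonzero rows are exactly those in $S'$. We then replace each zero row by a copy of a nonzero row.

This system satisfies Assumption~\ref{asm}, with the same $C$ and $\pl$ and with at most $r2^n$ modes. We denote its optimal rate by $\lambda({\cal E})$. If it is started at a positive vector that agrees with $x$ on the support of $x$, then the two trajectories always agree on the current support, and their norms are equal after the first stage.

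\begin{proposition}\label{prop:general}
Consider any system \eqref{eq:sys}, any mode $i$, and any $x\ge0$.
\begin{itemize}
\item[(a)] We have
\begin{equation}\label{eq:minmax}
\lambda^*(i,x)=\min_{\cal F}\max_{{\cal E}\in\cal F}\lambda({\cal E}),
\end{equation}
where $\cal F$ ranges over the families of maximal end components whose union can be reached with probability one from $(i,\mathrm{supp}\,x)$.
\item[(b)] There is an algorithm that, given rational data and a rational $\epsilon\in(0,1)$, decides whether $\lambda^*(i,x)=-\infty$. If not, it returns a number within $\epsilon$ of $\lambda^*(i,x)$, and a finite-memory policy with $\Lambda\le\lambda^*(i,x)+\epsilon$ almost surely. For fixed $n$, $r$, $C$, and $\pl$, its number of arithmetic operations is $2^{O(1/\epsilon)}$ times a polynomial in the number of controls.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Given a family $\cal F$, we can reach one of its members $\cal E$ and then use an $N$-cycle policy for $\cal E$. By Prop.~\ref{prop:basic}(a), letting $N\to\infty$, the left side of Eq.~\eqref{eq:minmax} is at most the right side.

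Conversely, fix a policy. With probability one, there are a time $k$ and a maximal end component $\cal E$ such that from time $k$ on only the pairs and controls of $\cal E$ occur. We claim that $\Lambda\ge\lambda({\cal E})$ almost surely on this event. To see this, modify the policy from time $k$ on, replacing any control outside $\cal E$ by one of $\cal E$. This does not change the trajectory on the event, and Prop.~\ref{prop:basic}(b) applies to the modified policy. So if $\Lambda\le\gamma$ almost surely, the components with $\lambda({\cal E})\le\gamma$ are reached with probability one. This proves the reverse inequality.

(b) The components and the reachability tests are finite graph computations. They decide whether the right side of Eq.~\eqref{eq:minmax} is $-\infty$. Otherwise it suffices to treat each component with nonempty supports to accuracy $\epsilon/3$, since the right side is nonexpansive in the numbers $\lambda({\cal E})$.

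Put $\eta=\epsilon/12$. By Prop.~\ref{prop:rate}, applied to $\cal E$, we can compute $N=2^{O(1/\epsilon)}$ for which $|\lambda_N-\lambda({\cal E})|\le\eta$ and $2C\bar\tau/N\le\eta$. We solve the $N$-stage problem from $z=0$ with each $F_A(z)$ replaced by a point of the grid $\eta\mathbb Z^n$ within distance $\eta$. The maps $F_A$ are nonexpansive, so under the same controls the true and the rounded trajectories differ by at most $N\eta$. Hence we obtain $\lambda_N$ within $\eta$, and an $N$-stage policy that is optimal within $2N\eta$ and stores only the stage and the grid point. Used in the cycles, this policy gives $\Lambda\le\lambda({\cal E})+4\eta$, by the proof of Prop.~\ref{prop:basic}(a). Only grid points with $\|z\|\le(C+1)N$ occur, which yields the operation count.
\end{proof}

The tolerance $\epsilon$ cannot be removed, even when $r=1$. This follows by the construction of Blondel and Tsitsiklis \cite{BT00}. Given rational column-stochastic matrices, a distribution $x$, a $0$--$1$ vector $f$, and a rational $s\in(0,1)$, it is undecidable whether some product $P$ of the matrices has $f'Px<s$ \cite{Paz71}. Take these matrices and $xf'/s$ as the controls. If such a $P$ exists, alternating it with $xf'/s$ gives $\Lambda<0$. If not, the sum of the state components never falls below $1$. Thus the test $\lambda^*(1,x)<0$ is undecidable.

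\section{Concluding Remarks}

For positive systems with finitely many controls and observed modes, the loss of certainty equivalence under the sample path criterion does not destroy computability. Under Assumption~\ref{asm}, a horizon of $2^{O(1/\epsilon)}$ gives the optimal rate within $\epsilon$, and a horizon exponential in $1/\epsilon$ is needed by VI on a fixed three-dimensional system.

Two questions are left open. The system of Prop.~\ref{prop:sharp} is random and switches all its columns together. We do not know whether the logarithmic rate is also attained by deterministic systems, or by the column switching systems of \cite{LB25}. Moreover, Prop.~\ref{prop:sharp} concerns VI only, so it does not exclude a different algorithm whose running time is polynomial in $1/\epsilon$ for fixed dimension.

\appendix

\section{End Components of Controlled Markov Chains}\label{app:mec}

In a controlled Markov chain with finitely many states and controls, an \emph{end component} is a nonempty set of states, with a nonempty set of controls at each of them, such that these controls never lead out of the set and make its states communicate. We use the following standard facts; see \cite{dA97} and \cite[Section~10.6]{BK08}.
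\begin{itemize}
\item[(a)] The maximal end components are disjoint and can be found in polynomial time.
\item[(b)] Under any policy, with probability one, all state-control pairs from some time on belong to one maximal end component.
\item[(c)] Whether a set of states can be reached with probability one is decidable in polynomial time. When it can, a stationary policy that does so can be found in polynomial time.
\end{itemize}

\section{Proof of Prop.~\ref{prop:env}}\label{app:env}

We construct $\bar h$ as the largest solution of $\bar h\le\min\{h,\bar T\bar h\}$, and then bound $h-\bar h$ on finite invariant sets.

\begin{proof}
Let $h^0=h$ and $h^{k+1}=\min\{h,\bar Th^k\}$. These functions belong to $\cal H$, decrease with $k$, and are bounded below by $\min_jh(j,0)+\min z$. Their limit $\bar h\in\cal H$ satisfies $\bar h=\min\{h,\bar T\bar h\}$. At $z=0$ we have $\bar h(i,0)\le\sum_jp_{ij}(u)\bar h(j,0)$ for all $u$. So the modes that maximize $\bar h(\cdot,0)$ form a set that no control can leave, and by Assumption~\ref{asm}(a) this set contains all modes.

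Fix $z$ with $\spr(z)\le R$, and let $\cal S$ be the set of pairs $(j,v)$ with $Z(v)\subset Z(z)$. It has at most $M$ elements and is invariant under the maps $\pi_A$. By induction on $k$, any function $\psi$ on $\cal S$ with $\psi\le\min\{h,\bar T\psi\}$ satisfies $\psi\le h^k$, and hence $\psi\le\bar h$. Write $d=h-\bar h\ge0$. Call a transition in $\cal S$ \emph{tight} if it is made under a control that attains the minimum in $\bar T\bar h$.

We claim that a zero of $d$ can be reached from every point of $\cal S$ by tight transitions. Let ${\cal S}_0$ be the set of points where this fails. Then $d>0$ on ${\cal S}_0$, and tight transitions do not leave ${\cal S}_0$. Add a small positive constant to $\bar h$ on ${\cal S}_0$. The result still satisfies $\psi\le\min\{h,\bar T\psi\}$, because the finitely many controls that do not attain the minimum have positive slack. So ${\cal S}_0$ is empty.

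By the hypothesis of Prop.~\ref{prop:ext} and Eq.~\eqref{eq:Fpi}, $h\le\bar Th+4C$ on $\cal S$. At a point where $d>0$ we have $\bar h=\bar T\bar h$. There, under any minimizing control, $d$ is at most $4C$ plus the expected value of $d$ at the next point. Let $d^*=\max_{\cal S}d$. It follows that along a tight transition from such a point, the nonnegative quantity $d^*-d$ increases from a value $s$ to at most $(s+4C)/\pl$. A shortest tight path from a maximizer of $d$ to a zero of $d$ has fewer than $M$ steps. Therefore $d^*\le4CM\pl^{-M}=\rho$.
\end{proof}

\end{document}
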